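# A Sharp Threshold for Convergence in Directed Information Networks with Fixed Reach and Edge Cost at Least One

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed network model of Celis and Mousavifar, each of $n$ agents pays $c$ per outgoing edge and earns one unit for every agent within distance $k$. They proved that random single-edge improvements converge when $k=\infty$, and asked what happens for finite $k$.

For every fixed $k\ge2$ and costs $c\ge1$, we show that the answer changes at $c=n^{1-1/k}$, up to an additive $O(n^{1-2/k})$. Above this window the dynamics converge from every network. Below it, there is a network from which no sequence of improvements reaches a stable one. For $c\ge(1+\varepsilon)(kn)^{1-1/k}$, the worst-case expected convergence time is $\Theta(n^2\log n)$. For $k=\infty$, we show that some sequence of $O(n^2)$ improvements always reaches a fixed point, which is optimal. The speed of the random process for $k=\infty$ remains open.

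## 1. Introduction

A user of an information network chooses whom to follow, and hears indirectly from people a few steps further away. Users revise these choices one connection at a time and without coordination. It is natural to ask whether such revisions ever come to rest.

Celis and Mousavifar [4] study this question in a model with an edge cost $c$ and a distance $k$ within which connections are useful. Their main theorem for directed networks says that the *edge dynamics* converge when $k=\infty$. They give no bound on the convergence time in the directed setting, and they leave convergence for finite $k$ open. We prove three results for this setting.

1. **A threshold (Theorem 3).** Fix $2\le k<\infty$. If $c\ge n^{1-1/k}+kn^{1-2/k}$, the dynamics converge from every network. If $1\le c\le n^{1-1/k}-C_kn^{1-2/k}$, for an explicit constant $C_k$, there is a network from which they never converge. For $k=2$, the threshold is $\sqrt n$ up to an additive constant.
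2. **Fast convergence (Theorem 4).** For fixed $2\le k<\infty$ and $\varepsilon>0$, and $c\ge(1+\varepsilon)(kn)^{1-1/k}$, the worst-case expected number of rounds is $\Theta(n^2\log n)$.
3. **Short paths to convergence (Theorem 5).** For $k=\infty$ and $c>0$, some sequence of $O(n^2)$ improvements leads from any network to a fixed point.

Most of the work lies in the negative half of the threshold. All agents have the same utility function, and each may connect to anyone. An oscillating part of the network must therefore be protected from every possible new edge. Near the threshold, a typical permanent edge must also give its owner exclusive access to almost everything it leads to. Section 3 gives a network meeting both requirements for every $n$ and $c$ in the stated range. Section 4 proves the theorems, using lemmas from the appendix.

## 2. The Model & Key Definitions

### 2.1 Preliminaries and Notation

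We use the directed model of [4], in which listening is free. A network $G=(V,E)$ is a digraph on $n\ge2$ agents without loops or parallel edges. Let $d^+(u)$ be the out-degree of $u$. Let $B_j(u)$ be the set of vertices at distance at most $j$ from $u$, including $u$. The utility of $u$ is
$$U_G(u)=|B_k(u)|-c\,d^+(u).$$
Counting $u$ itself only shifts utilities by a constant.

**Definition 1 (Value).** The *value* of an ordered pair $uv$ is
$$\operatorname{val}(uv)=|B_{k-1}(v)\setminus B_k(u)|,$$
where both balls are taken in $G-uv$.

This counts the vertices that $u$ reaches with the edge $uv$ but not without it. A shortest path from $u$ uses only one edge leaving $u$, so
$$\sum_{v:\,uv\in E}\operatorname{val}(uv)\le |B_k(u)|\le n. \tag{1}$$

### 2.2 Dynamics and Stability

An absent edge is *addable* if its value exceeds $c$. A present edge is *removable* if its value is less than $c$. A *move* adds an addable edge or deletes a removable one. Each round of the *edge dynamics* draws one of the $n(n-1)$ ordered pairs uniformly at random and makes the corresponding move, if there is one.

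We call a network *stable* if it has no move. These are the fixed points of the dynamics, and they are what the convergence proof in [4] reaches. Every Nash equilibrium is stable, and the empty network is a Nash equilibrium for $c\ge1$. Hence Theorems 3 and 4 also hold if "stable" is read as "Nash".

## 3. A Nontrivial Network Structure

Throughout this section, let $2\le k<\infty$ and
$$1\le c\le n^{1-1/k}-C_kn^{1-2/k},\qquad C_k=(k+2)(3k+16)^2. \tag{2}$$
Put $m=\lfloor c\rfloor+1\ge2$, the least value of an addable edge.

As in a Kautz graph, vertices will be given by words and edges by shifts. Certain agents will miss a set of $m$ vertices that they can obtain with one extra edge. An agent who buys this edge passes exactly one of those vertices on to the agents who depend on her. These dependencies will run around a ring of odd length.

### 3.1 Letters and Words

Let $L$ be the odd number in $\{k+2,k+3\}$. Take an alphabet $\Sigma$ of $D=\lfloor n^{1/k}\rfloor$ letters. Of these, $\sigma=3L+5\le 3k+14$ are *special*:

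- the *gates* $(j,i)\in\mathbb Z_L\times\mathbb Z_3$, where $j$ is the *stage* and $i$ the *color*;
- the *keys* $q_i$, for $i\in\mathbb Z_3$;
- two *markers* $p,p'$.

The other letters are *plain*. By (2), $D\ge C_k$, so at least two letters are plain. The *inputs* of a gate are
$$I(j,i)=\begin{cases}\{(j+1,i)\}&\text{if }c\notin\mathbb Z,\\ \{(j+1,i),(j+1,i+1)\}&\text{if }c\in\mathbb Z.\end{cases}$$
The letters allowed to follow $a$ are
$$N(a)=\begin{cases}\Sigma\setminus\{a,p,p'\}&\text{if $a$ is not a gate},\\ \{\text{plain letters}\}\cup I(a)\cup\{q_{i+1},p,p'\}&\text{if $a$ is a gate of color }i.\end{cases}$$
Let $N[a]=N(a)\cup\{a\}$. This set contains every plain letter. Let $N^*[a]=N[a]\cup\{q_i\}$ if $a$ is a gate of color $i$, and $N^*[a]=N[a]$ otherwise.

A *word* is a string $x_1\cdots x_k$ with $x_{j+1}\in N(x_j)$ for all $j<k$. Its *type* is $x_2\cdots x_k$. A type is *plain* if all its letters are.

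### 3.2 Vertices

We will assign a partition of $\Sigma$ to each type $s$. Two words $bs$ and $b's$ are identified when $b$ and $b'$ lie in the same block. We write $[x]$ for the class of the word $x$.

For every letter $a$ and every $b\in N(a)$, define a partition $\Pi_{ab}$, called a *test*.

- If $b$ is plain, each plain letter is a block by itself, and the special letters form one block.
- If $b$ is special, the two blocks are $A_{ab}=\{b\}\cup(\Sigma\setminus N^*[a])$ and its complement. Note that $A_{ab}$ has only special letters.

In both cases,
$$\text{the block of $b$ in $\Pi_{ab}$ meets $N^*[a]$ only in $b$.} \tag{3}$$
All plain letters $a$ have the same set $N^*[a]$, so there are at most $(\sigma+1)^2$ distinct tests.

Fix a string $w$ of $k-2$ plain letters in which consecutive letters differ. Assign partitions as follows.

1. Choose $m-2$ plain types, called *bulk types*. Give them the partition into singletons.
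2. Give each distinct test to $(k+2)D^{k-2}$ further plain types.
3. For $i\in\mathbb Z_3$, give the type $q_iw$ the blocks $\{q_{i-1}\}$ and $\Sigma\setminus\{q_{i-1}\}$.
4. Give every other type the partition with one block.

Steps 1 and 2 use at most $c+(k+2)(\sigma+1)^2n^{1-2/k}$ types. The number of plain types is at least
$$(n^{1/k}-\sigma-2)^{k-1}\ge n^{1-1/k}-(k-1)(\sigma+2)n^{1-2/k}.$$
This is enough by (2), since $(k+2)(\sigma+1)^2+(k-1)(\sigma+2)\le(k+2)(\sigma+2)^2\le C_k$.

Each class is a vertex, and there are at most $D^k\le n$ classes. Add *padding vertices* to bring the total to $n$. The *words of* a class are its members. Each padding vertex is given one word consisting of plain letters, but remains distinct from the class of that word.

All words of a vertex $v$ have the same type and the same last letter, denoted $\lambda(v)$. We divide the classes into three kinds.

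- The *control vertices* are $z_i=[q_{i-1}q_iw]$, for $i\in\mathbb Z_3$.
- The *bulk vertices* are the classes $[bs]$ with $b$ special and $s$ a bulk type.
- All other classes are *common*.

Control and bulk vertices have exactly one word each.

### 3.3 Edges

For every vertex $v$ with word $x$, and every $b\in N(\lambda(v))$, there is a *base edge* from $v$ to
$$v\circ b=[x_2\cdots x_kb].$$
This does not depend on the choice of $x$. No base edge enters a padding vertex.

A *player of color $i$* is a vertex $u$ such that $\lambda(u)$ is a gate of color $i$. Its *inputs* are the players $u\circ h$ with $h\in I(\lambda(u))$. A *provider of color $i$* is a vertex with a word ending in $q_{i-1}q_i$. Providers of each color exist.

A *link* is an edge from a player to a provider of the same color. Links are not base edges, because $q_i$ cannot follow a gate of color $i$.

**Definition 2 (Admissible Networks).** A network is *admissible* if it consists of all base edges and at most one link from each player. A player is *on* if it has a link, and *off* otherwise.

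## 4. Convergence of Dynamics

### 4.1 The Threshold ($k<\infty$)

**Theorem 3.** *Let $2\le k<\infty$ and $C_k=(k+2)(3k+16)^2$.*

*(a) If $c\ge n^{1-1/k}+kn^{1-2/k}$, the empty network is the only stable network. The edge dynamics reach it with probability 1 from every network.*

*(b) If $1\le c\le n^{1-1/k}-C_kn^{1-2/k}$, there is a network on $n$ agents from which no sequence of moves reaches a stable network.*

*Proof.* (a) The empty network is stable since $c\ge1$. Suppose that $G$ has no removable edge. By (1), its out-degrees are at most $n/c\le n^{1/k}$. Every value is therefore at most
$$\sum_{j=0}^{k-1}n^{j/k}\le n^{1-1/k}+(k-1)n^{1-2/k}<c,$$
so $G$ is empty. Thus deleting removable edges leads from any network to the empty one. The claim follows because the dynamics form a finite Markov chain.

(b) Consider the admissible networks of Section 3. By Lemma 11, their moves are exactly those allowed by the following rule.

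> A player may switch between on and off if and only if all of its inputs are in the same state as the player itself.

In particular, moves preserve admissibility. We give an initial state from which some player can always switch.

Let $X$ be the set of players whose type consists only of gates. Each such type has a single vertex, and all inputs of a player in $X$ lie in $X$. Call $xy$ an *arc* if $x\in X$ and $y$ is an input of $x$.

We first show that any two consecutive arcs lie on a closed walk of $L$ arcs. The two arcs spell a sequence of gates $g_0,\dots,g_k$, each an input of the previous one. After $L-k\ge2$ further steps, the stage returns to that of $g_0$. If $c\notin\mathbb Z$, the color never changes. If $c\in\mathbb Z$, each further step can add $0$ or $1$ to the color, so we can restore the color of $g_0$. The sequence therefore extends periodically with period $L$. Its windows of length $k-1$ give the closed walk.

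We maintain a function $\eta:X\to\mathbb Z$ such that

- $x$ is on if and only if $\eta(x)$ is odd, and
- every arc $xy$ has *difference* $\eta(y)-\eta(x)\in\{-1,L-1\}$.

Initially, set $\eta(x)=-j$ when $\lambda(x)$ has stage $j\in\{0,\dots,L-1\}$. Give links to exactly those $x\in X$ with $\eta(x)$ odd. Both properties hold. Since $L$ is odd, they imply that $x\in X$ can switch exactly when all arcs leaving $x$ have difference $L-1$.

A move by a player outside $X$ affects neither property. Suppose that $x\in X$ switches, and let $x'x$ and $xy$ be arcs. Take a closed walk of $L$ arcs containing both. Its differences sum to zero, so exactly one of them is $L-1$. That one belongs to $xy$, so $x'x$ has difference $-1$.

Now increase $\eta(x)$ by $L$. Its parity changes, arcs leaving $x$ get difference $-1$, and arcs entering $x$ get difference $L-1$. Both properties are preserved.

Finally, a player minimizing $\eta$ has no outgoing arc of difference $-1$, so it can switch. Hence no reachable network is stable. ∎

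### 4.2 Fast Convergence ($k<\infty$)

The proof of Theorem 3(a) follows one sequence of deletions, whereas the random process also adds edges. To bound the running time, we show that a selected edge of another agent is unlikely to harm a given agent much. Her own deletions then force her degree down.

**Theorem 4.** *Fix $2\le k<\infty$ and $\varepsilon>0$. If $c\ge(1+\varepsilon)(kn)^{1-1/k}$, the expected number of rounds until convergence, maximized over initial networks, is $\Theta(n^2\log n)$. The constants depend only on $k$ and $\varepsilon$.*

*Proof.* Let $n$ be large. Call a network *thin* if $|B_{k-1}(v)|<c$ for all $v$. In a thin network every edge is removable and none is addable, and deletions preserve thinness. By the coupon collector bound, a thin network becomes empty within $O(n^2\log n)$ expected rounds. If $c>n$, every network is thin, so assume $c\le n$.

Let $\tau=O(n^2\log n)$ be as in Lemma 12. We apply that lemma twice.

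1. Take $J=n$, for which every network is $J$-bounded. A union bound shows that, with probability $1-o(1)$, all out-degrees are $O(n^{1/k}\log n)$ at all times $\tau,\dots,2\tau-1$. At those times, every ball of radius $k-2$ has size $O(n^{1-2/k}\log^{k-2}n)$, which is at most $c$.
2. Now take $J=c$. With probability $1-o(1)$, all out-degrees at time $2\tau$ are at most $(kn)^{1/k}+O(\log n)$. Every ball of radius $k-1$ then has size at most $(1+o(1))(kn)^{1-1/k}<c$.

Thus, from any start, the network is thin after $2\tau$ rounds with probability at least $1/2$. Repeating this gives the upper bound.

For the lower bound, start from the complete network. By Theorem 3(a), every pair must be selected before the process stops. This takes $\Omega(n^2\log n)$ expected rounds. ∎

### 4.3 Short Paths to Convergence ($k=\infty$)

As in [4], we prune the network and then work with its strongly connected components. A *leaf* is a component with no outgoing edge. The bound on the number of moves comes from a potential attached to a single leaf.

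**Theorem 5.** *Let $k=\infty$ and $c>0$. From every network, some sequence of $O(n^2)$ moves reaches a stable network. From the complete network, $\Omega(n^2)$ moves are necessary. The constants are absolute.*

*Proof.* If $c\le1$, deletions do not change reachability, and each addition creates a new reachable pair. Every sequence of moves then has at most $n^2$ additions and $2n^2$ deletions.

Let $c>1$. Values are integers, so we may assume $2c\in\mathbb Z$. A leaf with at least two vertices and no removable edge has at least $c+1$ vertices. An edge into a one-vertex leaf is removable. Hence a nonempty network without removable edges has a leaf of size at least $c+1$. Proceed as follows.

1. Delete removable edges while any exist. If the network is now empty, stop. Otherwise, some leaf $T$ has $|T|\ge c+1$, and $c|E|\le n^2$ by (1).
2. Add one edge from each other leaf to $T$. These edges are addable. Now $T$ is the only leaf, and $c|E|\le2n^2$.
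3. Repeat the following while possible, with $T$ denoting the current leaf. If a vertex of $T$ has a move, make it. Otherwise, if $|T|>1$ and some edge is removable, delete it.
4. If $|T|=1$, delete removable edges while any exist.

We claim that Step 3 keeps the leaf unique and increases $\Phi=|T|-c|E|$ by at least $1/2$ per move.

When $u\in T$ moves, every vertex still reaches $u$. The unique leaf is therefore $B_\infty(u)$ both before and after the move, and $\Phi$ increases by the gain in $u$'s utility. In the other case $|T|\ge c+1$, so the agent who deletes an edge still reaches $T$. Then every vertex does, and $\Phi$ increases by $c$. Since $\Phi$ starts at no less than $-2n^2$ and never exceeds $n$, Step 3 makes $O(n^2)$ moves. So do the other steps.

Suppose that Step 3 ends with $|T|>1$. No edge is removable. If $uv$ were addable, then $|B_\infty(v)\setminus T|>c$, so a vertex of $T$ could add an edge to $v$. The network is therefore stable.

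Suppose instead that it ends with $T=\{t\}$. As $t$ has no move, every vertex reaches at most $c$ vertices other than $t$. After Step 4 there is thus no leaf of size at least $c+1$, and the network is empty.

For the lower bound, a stable network has no edge of value $0$. The pairs joined in both directions thus form a forest, so it has at most $\binom n2+n-1$ edges. ∎

## 5. Discussion & Future Work

For fixed finite $k\ge2$ and $c\ge1$, convergence from every network is guaranteed essentially only when edges are too expensive to sustain any nonempty stable network. In particular, it fails for every constant $c\ge1$ once $n$ is large. Our initial networks are carefully constructed, and we make no claim about typical ones.

We have not decided convergence for $0<c<1$, or inside the window of Theorem 3. We also do not know the convergence time for costs between the bounds of Theorems 3(a) and 4.

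For $k=\infty$, Celis and Mousavifar conjecture that the random dynamics converge fast. Theorem 5 does not prove this. Its potential decreases when an agent outside the leaf adds an edge, and the random process permits such moves.

## 6. Other Related Work

The model with $k=\infty$ is due to Bala and Goyal [1], who study best responses with inertia. Derks, Kuipers, Tennekes and Thuijsman [6] prove almost sure convergence for a local process that also lets agents replace edges. Zeng [11] studies one-way benefits within distance two, with a focus on strict equilibria and stochastic stability under noisy best responses.

For undirected networks, Bilò, Gualà and Proietti [3] study equilibria under distance bounds. Kawald and Lenzner [9] show that improvement dynamics can cycle in several network creation games. On restricted host graphs, they give instances where no improving sequence reaches stability. Theorem 3(b) places no restriction on the available edges.

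Our proofs use several known ideas. Merging vertices of a shift graph that have the same out-neighbors is the partial line digraph technique of Fiol and Lladó [7]. Free riding around a directed cycle is a familiar source of instability in public goods games [2, 10]. The invariant in Theorem 3(b) is a form of token conservation in marked graphs [5]. Lemma 12 uses exponential drift in the style of Hajek [8].

## Appendix A. Moves in Admissible Networks

All networks in this appendix are admissible. Let $v_0,\dots,v_j$ be a walk, and let $x$ be a word of $v_0$. The definition of base edges gives three facts.

- **(W1)** If the walk has no link, the last $k$ letters of $x\lambda(v_1)\cdots\lambda(v_j)$ form a word of $v_j$.
- **(W2)** If the last link of the walk enters $v_h$ and $j-h\le k-2$, the type of $v_j$ ends with the key $\lambda(v_h)$ followed by exactly $j-h$ letters.
- **(W3)** If a word $y$ begins with $\lambda(v)$, then $[y]\in B_{k-1}(v)$. Consequently, if $y$ begins with a letter of $N[\lambda(v)]$, then $[y]\in B_k(v)$.

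**Lemma 6.** *Every common vertex lies in $B_k(u)$ for every $u$.*

*Proof.* By (W3), it suffices that the first letters of the words of a common vertex meet every set $N[a']$. This holds if one of those letters is plain.

Every letter except a marker can follow some plain letter. So a common vertex with no plain first letter is of one of two kinds. If its type begins with a marker, its first letters are all the gates, and every $N[a']$ contains a gate. Otherwise its type is plain, and its first letters form a block of special letters in a test. The block of all special letters meets every $N[a']$, so it remains to consider $A_{ab}$.

Suppose that $a$ is not a gate. Then $b$ is not a marker, so $b\in N[a']$ whenever $a'$ is not a gate. Also, $A_{ab}$ contains a marker different from $a$, and this marker lies in $N[a']$ for every gate $a'$.

Suppose that $a$ is a gate of color $i$. We find a letter of $A_{ab}\cap N[a']$ in each case.

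- If $a'$ is not a gate, take $q_{i-1}$.
- If $a'=a$, take $b$.
- If $a'$ is a gate outside $I(a)\cup\{a\}$, take $a'$.
- If $a'\in I(a)$, take an input of $a'$. It is two stages after $a$, so it lies outside $N^*[a]$. ∎

**Lemma 7.** *Let $x$ be a word of $v$. If $z_i\in B_{k-1}(v)$, then either $v$ is an on player of color $i$, or a nonempty suffix of $x$ is a prefix of $q_{i-1}q_iw$.*

*Proof.* Take a walk of length $j\le k-1$ from $v$ to $z_i$. If it has no link, (W1) gives the second alternative.

Otherwise, let its last link enter $v_h$, so that $j-h\le k-2$. The only key in the type $q_iw$ is its first letter. By (W2), $\lambda(v_h)=q_i$ and $j-h=k-2$. Hence $h=1$, and $v$ has a link to a provider of color $i$. ∎

**Lemma 8.** *If $v$ is a provider of color $i$, then $z_i\in B_{k-2}(v)$, and the vertices of $B_{k-1}(v)$ that are not common form the $m$-element set*
$$Z_i=\{z_i,z_{i+1}\}\cup\{[q_is]:s\text{ is a bulk type}\}.$$
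*If $v$ is not a provider, at most $m-1$ vertices of $B_{k-1}(v)$ are not common.*

*Proof.* Fix a word $x$ of $v$. By (W2), a walk of length at most $k-1$ from $v$ to a bulk vertex $[bs]$ has no link. By (W1), $b$ is then the last special letter of $x$. Thus $B_{k-1}(v)$ contains at most $m-2$ bulk vertices.

Lemma 7 limits the control vertices in this ball.

- If $x$ ends in a marker, there are none.
- If $x$ ends in a gate of color $i$, only $z_i$ is possible.
- If $x$ ends in a plain letter, $z_i$ is possible only when $q_i$ is the last special letter of $x$.
- If $x$ ends in $q_i$, only $z_{i+1}$ and $z_i$ are possible. The latter requires $v$ to be a provider of color $i$.

The ball contains a padding vertex only if $v$ is that vertex, and then it contains no control vertex. This proves the bound $m-1$ for non-providers and a bound $m$ for providers.

A provider of color $i$ reaches $z_i$ in $k-2$ steps by appending $w$. It reaches the rest of $Z_i$ in $k-1$ steps by (W3). ∎

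**Lemma 9.** *Let $y$ be a class whose type $s$ is plain and does not contain $\lambda(u)$. On every walk of length at most $k$ from $u$ to $y$, one of the first two vertices, say $v$, satisfies $\lambda(v)s\in y$.*

*Proof.* Let the walk be $v_0,\dots,v_j$. By (W2), there is no link among its last $k-1$ edges. If $j\le k-2$, then (W1) puts $\lambda(u)$ in $s$, a contradiction. Thus $j\in\{k-1,k\}$. Applying (W1) to the last $k-1$ edges gives $\lambda(v_{j-k+1})s\in y$. ∎

**Lemma 10.** *Every base edge has value at least $m$.*

*Proof.* Consider the edge from $u$ to $u\circ b$, and put $a=\lambda(u)$. Take the bulk types and the types assigned the test $\Pi_{ab}$. Discard those that begin with $b$ or contain $a$. At most $kD^{k-2}$ are discarded, so at least $m-2+2D^{k-2}\ge m$ remain.

For each remaining type $s$, the string $bs$ is a word, and $[bs]\in B_k(u)$ by (W3). Consider any walk of length at most $k$ from $u$ to $[bs]$. Its first two vertices end in letters of $N^*[a]$. The block of $b$ meets $N^*[a]$ only in $b$, either by (3) or because it is a singleton.

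By Lemma 9, one of these two vertices ends in $b$. Since $a\ne b$, it is the second. The only out-neighbor of $u$ ending in $b$ is $u\circ b$. Deleting the edge therefore removes all these classes $[bs]$ from $B_k(u)$. ∎

**Lemma 11.** *The moves in an admissible network are exactly the following. An off player whose inputs are all off may add any one link. An on player whose inputs are all on may delete its link.*

*Proof.* By Lemma 10, no base edge is removable.

Suppose that $uv$ is addable. By Lemmas 6 and 8, $v$ is a provider of some color $i$, and $B_k(u)\cap Z_i=\emptyset$. The words of $z_i$ and $z_{i+1}$ begin with $q_{i-1}$ and $q_i$. By (W3), neither key lies in $N[\lambda(u)]$, so $u$ is a player of color $i$. It is off, since a link would give it all of $Z_i$.

Now let $u$ be any off player of color $i$, and let $v$ be a provider of color $i$. By Lemmas 6 and 8, $\operatorname{val}(uv)=|Z_i\setminus B_k(u)|$. Since $q_i\notin N[\lambda(u)]$, Lemma 9 shows that $B_k(u)$ contains none of the bulk vertices in $Z_i$.

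Each out-neighbor of $u$ has a word ending in a gate followed by a letter other than $q_{i-1}$ and $q_i$. No nonempty suffix of this word is a prefix of the word of $z_i$ or $z_{i+1}$. So for $i'\in\{i,i+1\}$, Lemma 7 shows that $z_{i'}\in B_k(u)$ only if some out-neighbor of $u$ is an on player of color $i'$. Conversely, such a neighbor gives a walk of length at most $2+(k-2)$ to $z_{i'}$, by Lemma 8.

The players among the out-neighbors of $u$ are exactly its inputs, and their colors are distinct elements of $\{i,i+1\}$. Hence, if $t$ inputs are on,
$$\operatorname{val}(uv)=m-t.$$
The same formula holds for a link that is present, because its value is computed after deleting it.

An off player can therefore add a link exactly when $t=0$. If $c\notin\mathbb Z$, there is one input and $m-1<c<m$. If $c\in\mathbb Z$, there are two inputs and $c=m-1$. In both cases, a link is removable exactly when all inputs are on. ∎

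## Appendix B. The Degree Bound

Assume the hypotheses of Theorem 4 and $c\le n$. Let $G_t$ be the network after $t$ rounds, and put
$$\delta=\frac{\varepsilon}{2+\varepsilon},\qquad \rho=\frac{1-\delta}{n(n-1)},\qquad \tau=\left\lceil\frac{2\ln n}{\rho}\right\rceil.$$
Call a network *$J$-bounded* if $|B_{k-2}(y)|\le J$ for all $y$.

**Lemma 12.** *Let $J\ge c$ and $t\ge0$. The following event has probability at most $en^{-4}$: the networks $G_t,\dots,G_{t+\tau-1}$ are all $J$-bounded, and some out-degree in $G_{t+\tau}$ exceeds*
$$(kn)^{1/k}+\frac{5J\ln n}{\delta c}.$$

*Proof.* Fix an agent $u$ and let $W=c\,d^+(u)-|B_k(u)|$. Consider one round in a $J$-bounded network.

- Selecting an absent edge cannot increase $W$.
- Selecting a present edge $uv$ decreases $W$ by $\max\{c-\operatorname{val}(uv),0\}\le J$. By (1), these amounts sum to at least $W$.
- Selecting a present edge $xy$ with $x\ne u$ increases $W$ by at most the number of vertices that leave $B_k(u)$ if $xy$ is deleted. These vertices lie in $B_{k-2}(y)$, so there are at most $J$ of them.

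The increases in the last case sum to at most $(k-1)n$. Indeed, fix a shortest path from $u$ to each vertex of $B_k(u)$. That vertex can be lost only if an edge of its path is deleted, and at most $k-1$ of those edges belong to other agents.

Let $W'$ be the value after the round. Put $\overline W=(1+\varepsilon)(k-1)n$, and note that $1+\varepsilon=(1+\delta)/(1-\delta)$. We use $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. For $0\le\theta\le\delta/J$, it gives
$$\mathbb E\,e^{\theta(W'-W)}\le1+\frac{\theta\bigl((1+\delta)(k-1)n-(1-\delta)W\bigr)}{n(n-1)}\le e^{-\theta\rho(W-\overline W)}.$$
Equivalently,
$$\mathbb E\,e^{\theta(W'-\overline W)}\le e^{\theta(1-\rho)(W-\overline W)}. \tag{4}$$

Let $\mathcal E$ be the event that $G_t,\dots,G_{t+\tau-1}$ are $J$-bounded, and take $\theta=\delta/J\le1$. Apply (4) backwards from time $t+\tau$, with parameters $\theta,\theta(1-\rho),\dots$. Since $W_t\le n^2$ and $(1-\rho)^\tau\le n^{-2}$,
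$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,e^{\theta(W_{t+\tau}-\overline W)}\bigr]\le e.$$
By Markov's inequality, the probability that $\mathcal E$ holds and $W_{t+\tau}>\overline W+5J\ln n/\delta$ is at most $en^{-5}$. When $W_{t+\tau}$ is at most this bound,
$$d^+(u)\le\frac{W_{t+\tau}+n}{c}\le\frac{(1+\varepsilon)kn}{c}+\frac{5J\ln n}{\delta c}\le(kn)^{1/k}+\frac{5J\ln n}{\delta c}.$$
A union bound over $u$ completes the proof. ∎
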